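# How Much Do Timestamps Reveal? Optimal Tracking Accuracy in Infinite-Server and Processor-Sharing Queues up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transactions pass through a queue that logs arrival and departure times but no identifiers. We determine, up to universal constant factors, the largest expected fraction of departures that a policy knowing the service distributions can attribute to the right arrival. In an infinite-server queue with arbitrary given arrival times and arbitrary independent service times, the best joint use of all timestamps is at most $9.2$ times as accurate as a rule that examines one departure at a time. For Poisson arrivals of rate $\lambda$ and i.i.d. services, the optimal long-run accuracy has order $\Phi(1/\lambda)$, where $\Phi(s)$ is the largest probability that the service distribution gives to a set of length $s$. In a stable $M/G/1$ processor-sharing queue it has order $\mathbb E\,\Phi(m/N)$, where $m$ is the mean job length and $N$ is the number of jobs present just before a departure. The constants depend on neither the load nor the service distribution. These results give a constant-factor rule for allocating instrumentation among such queues.

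## 1. Introduction

A component of a distributed system often records when transactions enter and leave it, but not which departure belongs to which arrival. An operator can either pay to add identifiers or infer the correspondence from the timestamps. Anandkumar, He, Bisdikian and Agrawal [1] modelled components as queues and asked where a limited instrumentation budget should go. It should go where timestamps work worst, so one needs to know how well each queue can be tracked.

The analysis in [1] concerns two fixed policies, FIFO and random matching, scored by the probability of matching an entire busy period. Queues are ranked either by load factor or by the *unit-batch* probability that a busy period contains one transaction. The guarantees require light traffic or stochastic or convex orders between the queues. The optimal policy is set aside as intractable. So is the more direct score, the fraction of transactions tracked correctly, because decisions about different transactions are coupled.

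This coupling carries real information. Suppose transactions arrive at times $1,\dots,n$ and each stays for $1$ or $2$ time units with equal probability. Away from the ends of the log, one departure has two equally likely origins. Yet the whole log determines every service time, by recursion from its start.

We address three questions. How much can such joint reasoning gain? Which feature of the service distribution governs the best possible accuracy? Is there a simple allocation rule with a guarantee at every load?

### 1.1 Technical Approach and Contributions

**Model:** We study the two disciplines analyzed in [1], infinite-server and processor sharing. A policy knows the service distributions, sees the complete log, and has unlimited computing power. Its score is the expected fraction of departures attributed correctly.

**Infinite-server queues:** For any arrival times and any independent service times, joint reasoning gains at most a factor $9.2$ (Theorem 2). The optimal accuracy is therefore given, up to that factor, by a single integral. This follows from an entropy inequality for arbitrary shuffled independent observations (Theorem 1).

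For renewal arrivals and i.i.d. services with a nonincreasing density, the integral converges to the unit-batch probability of [1] (Corollary 1). For Poisson arrivals and any service distribution, it converges to the unit-batch probability of a rearranged distribution (Theorem 3).

**Processor sharing:** Here transactions interact, and a different argument is needed. We find the optimal accuracy of the $M/G/1$ queue up to universal constants, for every job-length distribution and every load below one (Theorem 4).

**Allocation:** Ranking these queues by our formulas retains a constant fraction of the best achievable accuracy (Corollary 2). Neither ranking in [1] has this guarantee for our score.

**Non-goals:** We do not estimate unknown service distributions or bound the whole-busy-period score of [1]. A constant-factor bound on accuracy does not determine a small error probability. Finite-server queues and processor sharing with non-Poisson input are not covered. The constants are not optimized.

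### 1.2 Related Work

Maximum-likelihood matching of timestamps is studied in [2]. Brown [3] estimates the service distribution from the gap between each departure and the latest preceding arrival. For geometric planted matchings, recovery thresholds and error rates are obtained in [4, 5]. Fan, Wee and Yang [6] approximate the one-dimensional posterior by local computations, under regularity assumptions and with constants that depend on the noise. Our bounds are uniform over the noise distribution and the density of points.

The closest formulation is that of Carey et al. [7], on re-identifying users. They compute the accuracy available from one observation, which is our $\mathcal I/n$, and show that joint matching can beat it by a factor $7/6$. Their upper bound for joint matching counts distinct observed values, so it is vacuous for continuous timestamps. Theorem 2 bounds the ratio universally.

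Comparing joint and one-observation rules is also a classical question in compound decision theory [8, 9]. Han and Niles-Weed [10] bound the additive gap under a diameter condition on the distributions. Liang and Han [11] sharpen the underlying divergence bounds and compare the two rules in Gaussian and Poisson models; see also [12]. Theorem 1 has no diameter, spectral-gap or logarithmic factor. This is what allows a multiplicative comparison when the accuracy is small.

Several tools are borrowed. Revealing a matching in random order comes from Radhakrishnan [13], and integrating over the revealed fraction is the area argument of coding theory [14]. The matrix $A$ below, and the Gaussian representation of its permanent, appear in [10]. We use Ball's form of the Brascamp–Lieb inequality [15]. For processor sharing we use the product form [16], the branching representation [17], and a point-process likelihood comparison in the spirit of [18].

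*Organization:* Section 2 gives the model, and Section 3 describes the tracking policies. Section 4 introduces the concentration function. Sections 5 and 6 treat the two disciplines, Section 7 treats allocation, and Section 8 concludes. The longer proofs are in the appendices.

## 2. System Model and Formulation

Logarithms are natural. We write $|K|$ for the Lebesgue measure of a set $K\subset\mathbb R$, and $\operatorname{per}$ for the permanent.

### 2.1 System Model

In an infinite-server queue, transactions $1,\dots,n$ arrive at known times $Y_i$. Their departures $D_i$ are independent, with known laws $G_i$. The usual case is $D_i=Y_i+T_i$, with i.i.d. service times $T_i\sim G$. Random arrivals are assumed independent of the service times, and we condition on them.

In Theorems 1 and 2, the $D_i$ may take values in any measurable space. For example, they may record both an exit time and an exit port.

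The monitor observes the records $Z_k=D_{\sigma(k)}$, where $\sigma$ is an independent uniform permutation. This is equivalent to observing sorted departure times, with ties ordered at random.

The processor-sharing queue has Poisson arrivals of rate $\lambda$ and i.i.d. positive job lengths with law $G$ and mean $m$. Its unit capacity is shared equally among the jobs present, and $\rho=\lambda m<1$. We write $B$ for the number of jobs in a busy period.

### 2.2 Problem Formulation

A *policy* assigns an arrival to each departure record. It is *one-to-one* if it uses each arrival at most once.

For the infinite-server queue, $C^*$ is the largest expected number of correct assignments, and $C^*_{\rm m}$ is the largest over one-to-one policies. The optimal accuracy is $C^*/n$. For processor sharing, the optimal accuracy $a^*_{\rm PS}$ is the largest expected number of correct assignments in a busy period, divided by $\mathbb EB$.

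As in [1], a budget allows $r$ queues to be instrumented. These are tracked perfectly, and each remaining queue is tracked from its own timestamps. The aim is to maximize the *retained accuracy*, the sum of the accuracies of the remaining queues.

## 3. Timestamp-based Tracking

### 3.1 Joint and Local Policies

For the infinite-server queue, put

$$\nu=\sum_{i}G_i,\qquad w_i=\frac{dG_i}{d\nu},\qquad w=(w_1,\dots,w_n)^\top .$$

Then $\sum_iw_i=1$, and each record has law $\nu/n$. The *local* and *joint* posteriors of the origin of record $k$ are

$$W_{kj}=\mathbb P[\sigma(k)=j\mid Z_k]=w_j(Z_k),\qquad P_{kj}=\mathbb P[\sigma(k)=j\mid Z_1,\dots,Z_n].$$

The posterior of $\sigma$ is $\prod_kW_{k\sigma(k)}/\operatorname{per}W$, so each $P_{kj}$ is a ratio of permanents. The optimal policy maximizes $P_{kj}$ over $j$. The *local rule* maximizes $W_{kj}$ and ignores all other departures.

### 3.2 Tracking Accuracy

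The expected number of correct assignments under the local rule is

$$\mathcal I=\int\max_iw_i\,d\nu .$$

If $G$ has a density $g$, this equals $\int\max_ig(y-Y_i)\,dy$. For one-to-one policies we use

$$\mathcal J=\sup\Big\{\sum_j\int\varphi_jw_j\,d\nu\ :\ \varphi_j\ge0,\ \ \sum_j\varphi_j\le1,\ \ \int\varphi_j\,d\nu\le1\Big\}.$$

Finally, define

$$A=\int ww^\top d\nu,\qquad \tau=\operatorname{tr}A .$$

The matrix $A$ is positive semidefinite and doubly stochastic, so $0\preceq A\preceq I$. We have $\tau\le\mathcal I$ because $\sum_iw_i^2\le\max_iw_i$. We have $\tau\le\mathcal J$ because $\varphi=w$ is feasible.

## 4. Preliminaries: Concentration of a Service Distribution

Let $\delta$ be the mass of the singular part of $G$, including atoms. Let $g$ be the density of the remaining part, and $g^\downarrow$ its nonincreasing rearrangement on $(0,\infty)$. For $s>0$, define

$$\Phi(s)=\max\{G(K):|K|\le s\}.$$

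The set $K$ need not be an interval. The bathtub principle [19, Theorem 1.14] gives

$$\Phi(s)=\delta+\int_0^sg^\downarrow=\min_{\theta\ge0}\Big\{\delta+\theta s+\int(g-\theta)^+\Big\}.\tag{1}$$

Thus $\Phi$ is nondecreasing and concave, and $\Phi(cs)\ge\min(1,c)\Phi(s)$. Also $\int g\varphi\le\Phi(s)$ whenever $0\le\varphi\le1$ and $\int\varphi\le s$.

## 5. Optimality in Infinite-Server Queues

### 5.1 Joint and Local Posteriors

We first bound the information that the other departures provide about the origin of a record. Summed over records, it is

$$\Delta=\mathbb E\sum_{k,j}P_{kj}\log\frac{P_{kj}}{W_{kj}} .$$

**Theorem 1 (Information in the Other Departures).** *For any $n$ and any laws $G_1,\dots,G_n$ of independent departures,*

$$\Delta\le12\,\tau .$$

*Moreover, for any functions $f_{kj}$ of the whole log with values in $[0,1]$,*

$$\mathbb E\sum_kf_{k\sigma(k)}\le3.2\,\mathbb E\sum_{k,j}f_{kj}W_{kj}+6\tau .\tag{2}$$

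*Proof:* See Appendices A and B. □

The proof compares the likelihood of the whole log with that of a random half. Near-conservation laws, such as the number of transactions in a busy period, can make both log-likelihood ratios much larger than $\tau$. The same determinant controls both, and it cancels in their difference.

### 5.2 Arbitrary Arrivals

**Theorem 2 (Near-Optimality of Local Tracking).** *For any $n$ and any laws $G_1,\dots,G_n$ of independent departures,*

$$\mathcal I\le C^*\le9.2\,\mathcal I,\qquad \tfrac12\mathcal J\le C^*_{\rm m}\le9.2\,\mathcal J .$$

*Proof:* See Appendix C. □

The theorem allows batches, time-varying traffic, infinite means and transaction-dependent services. The factor $9.2$ in the first bound cannot be replaced by anything below $3/2$. In the example of Section 1, $\mathcal I=(n+1)/2$. Joint tracking loses only one transaction at each tie, so $C^*=(3n+1)/4$.

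**Corollary 1 (The Unit-Batch Probability at Every Load).** *Consider $n$ consecutive renewal arrivals and i.i.d. services with a nonincreasing density on $(0,\infty)$. As $n\to\infty$, every limit point of $\mathbb EC^*/n$ lies between $\mathbb P[B=1]$ and $9.2\,\mathbb P[B=1]$.*

*Proof:* The local rule may choose the latest preceding arrival. Hence $\mathbb E\mathcal I=1+(n-1)\mathbb P[T<X]$, where $X$ is an inter-arrival time. Since $\mathbb P[T<X]=\mathbb P[B=1]$, Theorem 2 applies. □

This covers exponential and hyperexponential services, and Weibull services with shape at most one.

### 5.3 Poisson Arrivals

Let the log consist of the transactions that arrive in $[0,H]$, with i.i.d. services of arbitrary law $G$. Put $a^*(H)=\mathbb EC^*/(\lambda H)$, and

$$u=\delta+\int_0^\infty g^\downarrow(t)e^{-\lambda t}\,dt=\mathbb E\,\Phi(X),\qquad X\sim\operatorname{Exp}(\lambda).$$

Concavity gives $(1-e^{-1})\Phi(1/\lambda)\le u\le\Phi(1/\lambda)$.

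**Theorem 3 (Accuracy and Concentration).**

*(a) For Poisson arrivals of rate $\lambda$, every limit point of $a^*(H)$ as $H\to\infty$ lies in $[u,\,9.2u]$. For every $H$, a one-to-one policy achieves accuracy at least $\Phi(1/\lambda)/3$.*

*(b) For any arrival process independent of the services, with $\mathbb En/H\to\lambda>0$, we have $\limsup_{H\to\infty}a^*(H)\le9.2\,\Phi(1/\lambda)$.*

*Proof:* See Appendix D. □

The unit-batch probability for Poisson arrivals is $\mathbb Ee^{-\lambda T}$. Thus $u$ is that same expression after the density has been sorted in decreasing order and the singular mass moved to zero. Part (b) shows that no arrival pattern of the same rate is more than a constant factor easier to track than Poisson arrivals.

## 6. Processor-Sharing Queues

Let $N$ be the number of jobs present just before a typical departure. Its law is $\mathbb P[N=k]=(1-\rho)\rho^{k-1}$ for $k\ge1$. Put

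$$\bar\Phi=\mathbb E\,\Phi(m/N).$$

**Theorem 4 (Accuracy Under Processor Sharing).** *For every $M/G/1$ processor-sharing queue with positive job lengths and $\rho<1$,*

$$\frac{\bar\Phi}{68}\le a^*_{\rm PS}\le1700\,\bar\Phi .$$

*Proof:* See Appendix E. □

The lower bound is attained by a *window rule*. At a departure it selects a likely set of job lengths, of measure at most $m/N$, and guesses among the arrivals compatible with that set. This rule need not be one-to-one.

For a fixed bounded density, $\bar\Phi$ has the order of $\mathbb E[1/N]$. The optimal accuracy as $\rho\uparrow1$ therefore has order

$$(1-\rho)\log\frac1{1-\rho}.$$

An $M/G/\infty$ queue with the same $G$ and the same mean population has accuracy of order $1-\rho$.

## 7. Instrumentation Allocation

Give an infinite-server queue the index $\mathcal I/n$, and an $M/G/1$ processor-sharing queue the index $\bar\Phi$.

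**Corollary 2 (Constant-Factor Allocation).** *Suppose each queue satisfies the hypotheses of Theorem 2 or Theorem 4. Instrument the $r$ queues of smallest index, and use the local or window rule at the others. The retained accuracy is at least a universal constant times the optimum over all allocations and policies. If all queues are infinite-server, the constant is $1/9.2$.*

*Proof:* This allocation maximizes the sum of the retained indices. Each index bounds the optimal accuracy from above and the accuracy of the stated rule from below, up to the constants in the two theorems. □

To compare with the rankings of [1], take $r=1$ and two $M/G/\infty$ queues of arrival rate one. Let the services be uniform on $[b,b+1]$ in the first and on $[0,b]$ in the second, with $b$ large. Both rankings instrument the first queue and retain long-run accuracy at most $9.2/b$. Instrumenting the second retains at least $1-e^{-1}$.

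## 8. Conclusion

In both queueing models studied here, optimal use of the whole log improves on a simple rule by at most a universal factor. With Poisson arrivals, the accuracy is governed by how much service probability fits into a set whose length is the spacing between competing arrivals. The best constant in Theorem 2 remains open, as does the corresponding result for finite-server queues.

## Appendix A. Two Gaussian Bounds

Ball's form of the Brascamp–Lieb inequality [15] is as follows. Suppose unit vectors $u_r\in\mathbb R^n$ and weights $d_r>0$ satisfy $\sum_rd_ru_ru_r^\top=I$. Then, for nonnegative integrable functions $f_r$ on $\mathbb R$,

$$\int_{\mathbb R^n}\prod_rf_r(\langle x,u_r\rangle)^{d_r}dx\le\prod_r\Big(\int f_r\Big)^{d_r}.$$

**Lemma 1.** *Take finitely many nonzero vectors $v_r\in\mathbb R^n$ and weights $c_r>0$ with $\Gamma=\sum_rc_rv_rv_r^\top\preceq I$. Put $p_r=\|v_r\|^2$. Then*

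$$(2\pi)^{-n/2}\int e^{-x^\top(I-\Gamma)x/2}\prod_rf_r(\langle x,v_r\rangle)^{c_rp_r}dx\le\prod_r\Big(\frac{\int f_r}{\sqrt{2\pi p_r}}\Big)^{c_rp_r}.$$

*Proof:* Use the vectors $v_r/\|v_r\|$, with weights $c_rp_r$ and functions $f_r(\sqrt{p_r}\,\cdot)$. Complete the decomposition of $I$ with the eigenvectors of $I-\Gamma$, weighted by their eigenvalues, and give each the function $e^{-s^2/2}$. All the weights together sum to $n$. □

**Lemma 2.** *If $\Gamma$ is a real symmetric $n\times n$ matrix with positive diagonal and $0\preceq\Gamma\prec I$, then*

$$e^{n/2}\operatorname{per}(\Gamma+\tfrac12I)\le(4+4\sqrt2)^{\operatorname{tr}\Gamma}\det(I-\Gamma)^{-1/2}.$$

*Proof:* Let $\phi=\Gamma^{1/2}(\xi+\mathrm i\eta)/\sqrt2$, where $\xi,\eta$ are independent standard Gaussian vectors. The complex Wick formula states that $\mathbb E\prod_{i\in S}|\phi_i|^2=\operatorname{per}\Gamma_S$ for each principal submatrix $\Gamma_S$. Hence the left side equals $\mathbb E\Psi$, where

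$$\Psi=\exp\Big(\|\phi\|^2-\sum_iV(|\phi_i|)\Big),\qquad V(r)=r^2-\tfrac12-\log(\tfrac12+r^2).$$

Put $s=(\frac12+r^2)^{1/2}$. Using $\log s\le s-1$ and $s\le r+2^{-1/2}$, we get

$$V(r)\ge(s-1)^2=\frac{(r^2-\frac12)^2}{(s+1)^2}\ge\frac{(r-2^{-1/2})^2}{(1+\sqrt2)^2}.\tag{3}$$

Let $p_i=\Gamma_{ii}$ and $\omega=\prod_i|\cos\arg\phi_i|^{p_i}$. Both $\Psi$ and the law of $\phi$ are invariant under a common rotation of all coordinates. The average of $\log|\cos|$ is $-\log2$, so by Jensen's inequality the rotation average of $\omega$ is at least $2^{-\operatorname{tr}\Gamma}$. Therefore

$$\mathbb E\Psi\le2^{\operatorname{tr}\Gamma}\,\mathbb E[\Psi\omega].$$

Note that $\|\phi\|^2=(\xi^\top\Gamma\xi+\eta^\top\Gamma\eta)/2$. Fix $\eta$ and apply Lemma 1 to the integral over $\xi$, with $v_i=\Gamma^{1/2}e_i$, $c_i=1$ and

$$f_i=e^{-V(|\phi_i|)/p_i}\,|\cos\arg\phi_i|,$$

viewed as a function of $\langle\xi,v_i\rangle=\sqrt2\operatorname{Re}\phi_i$. The cosine is the Jacobian of the two-to-one substitution $r=|\phi_i|$. By (3),

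$$\int f_i\le2\sqrt2\int_0^\infty e^{-V(r)/p_i}dr\le(2+2\sqrt2)\sqrt{2\pi p_i}.$$

So the integral over $\xi$ contributes at most $(2+2\sqrt2)^{\operatorname{tr}\Gamma}$. The remaining integral over $\eta$ equals $\det(I-\Gamma)^{-1/2}$. □

## Appendix B. Proof of Theorem 1

**Step 0: Reduction to a finite space.** Replace each record by its cell in a finite partition, and let the partitions increase to generate $w$. Each coarsened model has the same form, and its value of $\tau$ is no larger by Jensen's inequality. In terms of Shannon entropy,

$$\Delta=\sum_k\big[\mathsf H(\sigma(k)\mid Z_k)-\mathsf H(\sigma(k)\mid Z)\big].$$

Both posteriors depend on the records only through $w$. By martingale convergence, the coarsened values of $\Delta$ converge to $\Delta$. We may thus prove $\Delta\le12\tau$ on a finite space whose points all have positive $\nu$-mass.

**Step 1: Revealing labels.** For $S\subseteq\{1,\dots,n\}$, let $\Omega_S=\operatorname{per}(w_j(D_i))_{i,j\in S}$, with $\Omega_\emptyset=1$. Let $S_t$ contain each index independently with probability $t$. Define

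$$F(t)=\mathbb E\log\Omega_{S_t}+nt-nt\log t,\qquad Q=\mathbb E\sum_{k,j}P_{kj}^2 .$$

Differentiation gives

$$F'(t)=\sum_i\mathbb E\log\frac{\Omega_{S_t\cup\{i\}}}{\Omega_{S_t\setminus\{i\}}}-n\log t .$$

Fix a record $k$, and reveal the origin of each other record independently with probability $1-t$. Let $S$ be the set of unrevealed origins, and $\widetilde P_{kj}$ the resulting posterior. Then

$$\widetilde P_{k\sigma(k)}=W_{k\sigma(k)}\,\Omega_{S\setminus\{\sigma(k)\}}/\Omega_S,$$

and consequently

$$-F'(t)=\sum_k\mathbb E\log\frac{t\widetilde P_{k\sigma(k)}}{W_{k\sigma(k)}} .$$

The numbers $q_j=P_{kj}\mathbf 1\{j\in S\}/t$ are functions of the available information. Also $\mathbb P[j\in S\mid Z]=t+(1-t)P_{kj}$. Using $\log z\le z-1$,

$$\mathbb E\log\frac{q_{\sigma(k)}}{\widetilde P_{k\sigma(k)}}\le\mathbb E\sum_jq_j-1=\frac{1-t}{t}\,\mathbb E\sum_jP_{kj}^2 .$$

Summing over $k$ gives $-F'(t)\ge\Delta-\frac{1-t}{t}Q$. Integrating over $[\frac12,1]$,

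$$\tfrac12\Delta\le F(\tfrac12)-F(1)+(\log2-\tfrac12)\,Q .\tag{4}$$

**Step 2: An upper bound on $F(\frac12)$.** Put $p(y)=\|w(y)\|^2$, so that $\int p\,d\nu=\tau$. Let $M$ be the diagonal matrix with

$$M_{ii}=\frac1{2\pi}\int p\,w_i\,d\nu>0 .$$

Its trace is $\tau/(2\pi)$. Define

$$L=-\tfrac12\log\det(I+M-A).$$

Independence gives $\mathbb E\Omega_S=\operatorname{per}A_S$ for each fixed $S$. By Jensen's inequality,

$$F(\tfrac12)\le\frac n2+\log\mathbb E\big[2^{|S_{1/2}|}\Omega_{S_{1/2}}\big]=\frac n2+\log\operatorname{per}(A+\tfrac12I).$$

Take $\Gamma=(I+M)^{-1/2}A(I+M)^{-1/2}$. Then $0\preceq\Gamma\prec I$ and $\operatorname{tr}\Gamma\le\tau$. Since all entries are nonnegative,

$$\operatorname{per}(A+\tfrac12I)\le\det(I+M)\operatorname{per}(\Gamma+\tfrac12I).$$

Moreover, $\det(I-\Gamma)=e^{-2L}/\det(I+M)$ and $\log\det(I+M)\le\tau/(2\pi)$. Lemma 2 now yields

$$F(\tfrac12)\le L+\Big(\log(4+4\sqrt2)+\frac3{4\pi}\Big)\tau\le L+2.51\,\tau .\tag{5}$$

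**Step 3: A lower bound on $F(1)$.** Let $\Pi$ be a Poisson process of intensity $\nu$. The unordered log has likelihood ratio $e^n\operatorname{per}W$ with respect to $\Pi$, and $F(1)=\mathbb E\log(e^n\operatorname{per}W)$. For any positive function $\psi$ of a configuration,

$$\mathbb E\big[\psi(Z)/(e^n\operatorname{per}W)\big]\le\mathbb E\psi(\Pi).$$

Jensen's inequality gives

$$F(1)\ge\mathbb E\log\psi(Z)-\log\mathbb E\psi(\Pi).\tag{6}$$

Choose

$$\psi=e^{-\zeta^\top R\zeta/2},\qquad R=(I+M-A)^{-1},\qquad \zeta=\sum_yw(y)-\mathbf 1,$$

where the sum runs over the points of the configuration.

For the actual log, $\zeta$ has mean zero and covariance $A-A^2$. Since $(I-A)^{1/2}R(I-A)^{1/2}\preceq I$,

$$\mathbb E\log\psi(Z)=-\tfrac12\operatorname{tr}\big(R(A-A^2)\big)\ge-\tau/2 .$$

For $\Pi$, write $\psi=\mathbb E_\theta e^{\mathrm i\langle\theta,\zeta\rangle}$ with $\theta\sim\mathcal N(0,R)$. Bounding the Poisson characteristic function by its modulus gives

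$$\mathbb E\psi(\Pi)\le\frac{e^{-L}}{(2\pi)^{n/2}}\int\exp\Big(-\tfrac12\theta^\top(I+M-A)\theta-\int(1-\cos\langle\theta,w\rangle)\,d\nu\Big)d\theta .$$

As $w(y)$ is a probability vector, $\theta^\top M\theta\ge\frac1{2\pi}\int p\,\langle\theta,w\rangle^2d\nu$. We can therefore apply Lemma 1 with vectors $w(y)$, weights $\nu(\{y\})$, matrix $A$, and functions

$$f_y(s)=\exp\Big(-\frac{1-\cos s}{p(y)}-\frac{s^2}{4\pi}\Big).$$

Comparison with an integral shows that $\sum_{k\in\mathbb Z}e^{-(s+2\pi k)^2/(4\pi)}\le2$ for all $s$. On $[-\pi,\pi]$ we have $1-\cos s\ge2s^2/\pi^2$. Together these give $\int f_y\le\pi\sqrt{2\pi p(y)}$, and hence $\mathbb E\psi(\Pi)\le e^{-L}\pi^\tau$. By (6),

$$F(1)\ge L-(\tfrac12+\log\pi)\tau\ge L-1.65\,\tau .\tag{7}$$

**Step 4: Combining the bounds.** For each $k$ and any $f_{kj}\in[0,1]$, the variational inequality for relative entropy gives

$$2\sum_jf_{kj}P_{kj}\le\sum_jP_{kj}\log\frac{P_{kj}}{W_{kj}}+\log\sum_jW_{kj}e^{2f_{kj}} .$$

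The last term is at most $(e^2-1)\sum_jf_{kj}W_{kj}$. Thus, on any space,

$$\mathbb E\sum_{k,j}f_{kj}P_{kj}\le\tfrac12\Delta+3.2\,\mathbb E\sum_{k,j}f_{kj}W_{kj}.\tag{8}$$

Take $f=P$. Since $\mathbb E\sum_{k,j}P_{kj}W_{kj}=\sum_i\mathbb Ew_i(D_i)=\tau$, we get $Q\le\Delta/2+3.2\tau$. Substituting this, (5) and (7) into (4),

$$\tfrac12\Delta\le4.16\,\tau+0.194\,(\tfrac12\Delta+3.2\,\tau).$$

Hence $\Delta\le12\tau$, and (8) gives (2). □

## Appendix C. Proof of Theorem 2

Let $f_{kj}$ be the probability, given the log, that a policy assigns arrival $j$ to record $k$. Then $\mathbb E\sum f_{kj}W_{kj}\le\mathcal I$. Since $\tau\le\mathcal I$, inequality (2) gives $C^*\le9.2\,\mathcal I$. The local rule attains $\mathcal I$.

For a one-to-one policy, the functions

$$\varphi_j(z)=\frac1n\sum_k\mathbb E[f_{kj}\mid Z_k=z]$$

are feasible for $\mathcal J$, and their objective value is $\mathbb E\sum f_{kj}W_{kj}$. Since $\tau\le\mathcal J$, inequality (2) gives $C^*_{\rm m}\le9.2\,\mathcal J$.

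Conversely, take any feasible $\varphi$. Let each record $k$ independently propose to at most one arrival, choosing $j$ with probability $\varphi_j(Z_k)$. Each arrival accepts a uniformly chosen proposer, and the matching is completed arbitrarily.

The true record of $j$ proposes to $j$ with probability $\int\varphi_jw_j\,d\nu$. The number of other proposers is independent of this event and has mean at most one. By Jensen's inequality, the true record is then accepted with probability at least $1/2$. □

## Appendix D. Proof of Theorem 3

**(a)** If a null set $K_0$ carries the singular part of $G$, Fubini's theorem gives $G(K_0+t)=0$ for almost every $t$. The singular parts of the $G_i$ are therefore almost surely mutually singular. So

$$\mathcal I=n\delta+\int\max_ig(y-Y_i)\,dy .$$

With $K_s=\{g>s\}$, the integral has expectation

$$\int_0^\infty\int_{\mathbb R}\big(1-e^{-\lambda|K_s\cap[y-H,\,y]|}\big)\,dy\,ds .$$

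After division by $H$, the inner integral tends to $1-e^{-\lambda|K_s|}$, as one sees by approximating $K_s$ with bounded sets. It is also at most $\lambda|K_s|$, which is integrable in $s$. Dominated convergence gives

$$\frac{\mathbb E\mathcal I}{\lambda H}\to\delta+\frac1\lambda\int_0^\infty(1-e^{-\lambda|K_s|})\,ds=u .$$

Theorem 2 proves the first claim.

For the second, choose $K$ attaining $\Phi(1/\lambda)$. Join arrival $i$ to record $k$ when $Z_k-Y_i\in K$. Order the edges at random, and keep an edge if it precedes all edges sharing an endpoint with it.

A typical true edge is present with probability $G(K)$. Given that transaction, the others still form a Poisson process, so each endpoint has at most one competing edge on average. By Jensen's inequality, the true edge is kept with probability at least $1/3$.

**(b)** Split from $G$ the part with density $\min(g,\theta)\mathbf 1_{[0,b]}$. The maximum of its translates has integral at most $\theta(H+b)$. Hence

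$$\mathcal I\le\theta(H+b)+n\Big(1-\int_0^b\min(g,\theta)\Big).$$

Take expectations and divide by $\lambda H$. Let $H\to\infty$ and then $b\to\infty$. Minimizing over $\theta$ in (1) and applying Theorem 2 completes the proof. □

## Appendix E. Proof of Theorem 4

### E.1 Virtual Time

Run a clock at speed equal to the reciprocal of the number of jobs present. The monitor can compute this clock from the log, and can recover real time from it. All times below are read on this clock.

Job $i$ is present during $[x_i,x_i+T_i)$. Arrivals occur at rate $\lambda N(\cdot)$, where $N(\cdot)$ is the population. A busy period is thus a branching process in which each job gives birth at rate $\lambda$ while present [17]. Its event times are almost surely distinct. With the first arrival at zero, its law is

$$e^{-\lambda\int N(t)\,dt}\prod_{i\ge2}\lambda N(x_i-)\,dx_i\prod_{i\ge1}G(dT_i).\tag{9}$$

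This law is invariant under time reversal, because each population level is crossed upward as often as downward.

Write $\mathbb E^0$ for expectation at a typical job, meaning the expected sum over a busy period divided by $\mathbb EB$. Let $T$ be that job's length, and $N$ the population just before it departs. The *age* of another job is the time from that job's arrival to this departure.

**Lemma 3.** *Under $\mathbb E^0$, the variables $T$ and $N$ are independent, $T\sim G$, and $N$ has the law in Section 6. Given $(N,T)$, the ages $a>0$ and lengths $s$ of the other jobs in the busy period have mean measure at most*

$$m^{-1}\big(N-1+v_T(a-s)\big)\,da\,G(ds).$$

*Here $0\le v_T\le1+4T/m$, and $\mathbb Ev_T(r)\le4$ for every $r$.*

*Proof:* Reverse time. The typical departure becomes an arrival at time zero, and ages become departure times.

Poisson arrivals see the stationary product-form law [16, Section 3.3]. Under this law, $N$ is geometric as stated, and the remaining and total lengths of the other $N-1$ jobs are i.i.d. with law $m^{-1}\mathbf 1\{a<s\}\,da\,G(ds)$. All of this is independent of $T$. This proves the claim for $s>a$.

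The jobs with $s<a$ are born at time $r=a-s$, with independent lengths of law $G$. Their mean birth rate is

$$\lambda\big[(N-1)u_e(r)+v_T(r)\big].$$

Here $v_T(r)$ is the mean size at time $r$ of a family whose founder has length $T$, with $v_T(r)=0$ for $r<0$. The function $u_e$ is the same mean for a founder whose remaining length has density $\bar G/m$, where $\bar G(a)=G((a,\infty))$.

Put $u_0=\mathbb Ev_T$. Since $\lambda<1/m$ and $v_T\le1+\lambda T\sup u_0$, it suffices to prove $u_e\le1$ and $u_0\le4$.

Let $\mathcal U=\sum_{k\ge0}(\lambda\bar G)^{*k}$ and $\bar G_e(a)=m^{-1}\int_a^\infty\bar G$. Summing over generations gives $u_0=\bar G*\mathcal U$ and $u_e=\bar G_e*\mathcal U$. The measure $\mathcal U$ is dominated by the renewal measure of the density $\bar G/m$, whose convolution with $\bar G_e$ equals one. Hence $u_e\le1$.

For $a\ge m$ we have $\bar G(a)\le\bar G_e(a-m)$. Jobs born at least $m$ before time $r$ therefore contribute at most one to $u_0(r)$. By renewal subadditivity, the others contribute at most $\mathcal U([0,m])\le\sum_k(\lambda m)^k/k!\le e$. So $u_0\le1+e<4$. □

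### E.2 Elementary Estimates

Markov's inequality gives $\Phi(2m)\ge1/2$. By concavity,

$$\Phi(m/N)\ge\frac1{4N}.\tag{10}$$

Put $\bar N=\mathbb EN=1/(1-\rho)$, and let $0\le z\le\bar N$. Jensen's inequality gives

$$\mathbb E\min(1,z/N)\ge\mathbb E\frac z{z+N}\ge\frac z{2\bar N}.$$

Since $\mathbb P[N=k]\le1/\bar N$, we also have $\mathbb E\log^+(z/N)\le z/\bar N$. Now use $\log(1+x)\le\min(1,x)+\log^+x$, and separately the concavity of $\Phi$ with $z=\bar N$. We obtain

$$\mathbb E\log(1+z/N)\le3\,\mathbb E\min(1,z/N),\qquad \Phi(m/\bar N)\le2\bar\Phi .\tag{11}$$

### E.3 The Lower Bound

Let $K_N$ be a set attaining $\Phi(m/N)$, intersected with $(0,8mN]$. By Markov's inequality and (10), $G(K_N)\ge\Phi(m/N)/2$. The window rule chooses uniformly among the arrivals of the busy period whose age lies in $K_N$.

Given $(N,T)$ with $T\in K_N$, Lemma 3 bounds the mean number of competitors by $(N+4T/m)/N\le33$. The rule then succeeds with probability at least $1/34$. Its accuracy is at least $\bar\Phi/68$.

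### E.4 The Upper Bound

Fix a policy, which we may take to be deterministic. We give the monitor additional information and then decode the remaining departures in time order. Forward order handles the shorter jobs, and backward order handles the longer ones.

**Hidden jobs.** Put $g_0=\min(g,\bar N/m)$ and $\beta=\int g_0$. Independently mark each job *regular* with probability $g_0(T)/g(T)$, taken to be zero on the singular part of $G$.

The set $\{g>\bar N/m\}$ has measure at most $m/\bar N$. So (11) gives $1-\beta\le\Phi(m/\bar N)\le2\bar\Phi$. If $\beta<1/2$ the theorem is immediate, so assume $\beta\ge1/2$.

The following argument is run twice, with

$$U(a)=\frac1\beta\int_a^\infty g_0\ \ \text{(forward)},\qquad U(a)=\frac1\beta\int_0^ag_0\ \ \text{(backward)}.$$

Independently mark each regular job *hidden* with probability $U(T)$. The lengths of hidden jobs have sub-probability density $f=g_0U$, of mass $p=\beta/2$. The mass of $f$ above $a$ (forward) or below $a$ (backward) is $pU(a)^2$. Define

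$$h=\frac f{pU^2}=\frac{2g_0}{\beta U},$$

with $h=0$ wherever $f=0$, including at nonpositive arguments.

Reveal which arrivals are hidden, and the lengths of all other jobs. Call this information, together with the log, $\mathcal O$. Let $y_k$ denote the hidden departure times, and put $a_{kj}=y_k-x_j$ for hidden arrivals $j$.

The first two factors of (9) depend only on the log. Given $\mathcal O$, a matching of the hidden jobs therefore has probability $\Omega^{-1}\prod_kf(a_{k,j(k)})/p$, where

$$\Omega=\operatorname{per}\big(f(a_{kj})/p\big).$$

**A likelihood comparison.** Put $\ell(t)=pN(t-)/m$ and

$$\Lambda=\Omega^{-1}e^{-\int\ell}\prod_k\ell(y_k),$$

where the integral runs over the busy period. We claim that $\mathbb E\Lambda\le1$.

Consider a reference system with the same rules for arrivals and non-hidden jobs. Let its hidden departures occur at rate $\ell$ whenever a hidden job is present. In the density of $\mathcal O$, the factor $\Omega$ is then replaced by a factor at least $e^{-\int\ell}\prod_k\ell(y_k)$. The reference density has total mass at most one, which proves the claim.

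**Sequential decoding.** Process the hidden departures in increasing time order (forward) or decreasing time order (backward), revealing each origin in turn. At departure $k$, let $\mathcal C_k$ be the set of hidden arrivals not yet used. Let $P_{kj}$ now denote the posterior given $\mathcal O$ and the origins already revealed. Set

$$q_{kj}=\mathbf 1\{j\in\mathcal C_k\}\,\frac{h(a_{kj})}{\ell(y_k)+h(a_{kj})}.$$

Write $*$ for the true origin, and put $\varepsilon_k=\log\big(1+h(a_{k*})/\ell(y_k)\big)$. The product of the $P_{k*}$ is the posterior probability of the true matching. Hence

$$\sum_k\log\frac{P_{k*}}{q_{k*}}=\sum_k\big[\log U(a_{k*})^2+\varepsilon_k\big]+\int\ell+\log\Lambda .\tag{12}$$

For a hidden job, $U(T)^2$ is uniform on $(0,1)$. The first logarithmic sum on the right thus has mean $-p\,\mathbb EB$. This cancels $\mathbb E\int\ell=p\,\mathbb E\sum_iT_i/m=p\,\mathbb EB$. Also $\log\Lambda\le\Lambda-1$, which has nonpositive mean.

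Let $\chi_{kj}$ indicate that the policy assigns $j$ to $k$ and that $U(a_{kj})\ge1/2$. It is a function of $\mathcal O$. The inequality $z\le e^z-1$ gives

$$\chi_{k*}\le\log\frac{P_{k*}}{q_{k*}}+e^{\chi_{k*}}\frac{q_{k*}}{P_{k*}}-1 .$$

Given the information available at step $k$, the second term on the right has mean at most $\sum_je^{\chi_{kj}}q_{kj}$. Sum over $k$, use (12), and note that $q_{k*}\le\varepsilon_k$. Writing $\mathbb E^{\rm h}[\,\cdot\,]=\mathbb E^0[\,\cdot\,;\text{the job is hidden}]$ and dropping the index $k$, we get

$$\mathbb E^{\rm h}\chi_*\le(1+e)\,\mathbb E^{\rm h}\varepsilon+\mathbb E^{\rm h}\Big[\sum_{j\ne*}q_j-1\Big]+(e-1)\,\mathbb E^{\rm h}\sum_{j\ne*}\chi_jq_j .\tag{13}$$

**The first term.** We have $h/\ell=4mg_0/(\beta^2UN)$, with $4/\beta^2\le16$. For $0<U\le1$, concavity gives $U\log(1+z/U)\le\log(1+z)$. Since $mg_0\le\bar N$, inequality (11) applies, and

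$$\mathbb E^{\rm h}\varepsilon\le16\int g_0\,\mathbb E\log\Big(1+\frac{mg_0}N\Big)\le48\,\mathbb E\int g_0\min\Big(1,\frac{mg_0}N\Big)\le48\,\bar\Phi .$$

The last step uses Section 4 and $\int\min(1,mg_0/N)\le m/N$.

**The second term.** A competing job in $\mathcal C_k$ is hidden. Its length exceeds its age in forward order, and is less than its age in backward order. In either case, the admissible lengths at age $a$ have $f$-mass $pU(a)^2$.

We use $q_j\le h(a_j)/\ell$ and $\int h\,pU^2=p$. The typical job is hidden with probability $p$, and $\mathbb E[v_T(r);\text{hidden}]\le4$. Lemma 3 and (10) give

$$\mathbb E^{\rm h}\Big[\sum_{j\ne*}q_j-1\Big]\le\mathbb E\,\frac{p(N-1)+4}{N}-p\le4\,\mathbb E\frac1N\le16\,\bar\Phi .$$

**The third term.** At most one $\chi_j$ is nonzero, and for that job $U(a_j)\ge1/2$. Thus, for any $\theta\ge0$,

$$\sum_{j\ne*}\chi_jq_j\le\frac{32m}N\Big(\theta+\sum_{j\ne*}\big(g(a_j)-\theta\big)^+\Big).$$

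Given $N$, Lemma 3 bounds the mean of the sum on the right by $\frac{N+3}m\int(g-\theta)^+$. Choose $\theta$ to attain (1) at $s=m/N$. Since $N+3\le4N$, the third expectation in (13) is at most $128\,\bar\Phi$.

**Conclusion.** For each order, (13) gives

$$\mathbb E^{\rm h}\chi_*\le\big(48(1+e)+16+128(e-1)\big)\bar\Phi\le415\,\bar\Phi .$$

The two functions $U$ sum to one. So every regular job has $U(T)\ge1/2$ in at least one order, and in that order it is hidden with probability at least $1/2$. The policy does not use the marks. Its accuracy is therefore at most

$$(1-\beta)+2\cdot2\cdot415\,\bar\Phi\le1700\,\bar\Phi .\qquad\square$$
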